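# A Short Proof of a Corrected Tracking Bound for Decentralized Prediction-Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the convergence theorem of Simonetto, Mokhtari, Koppel, Leus, and Ribeiro for their decentralized prediction-correction method, DePCoT. For smooth, strongly convex objectives with bounded mixed and third derivatives, and under their condition on the stepsize and the sampling period $h$, we prove linear convergence to a tracking error of $O(\varrho^{K+1}h+h^2)$. Here $\varrho<1$, and $K$ counts the communication rounds of the prediction recursion. The proof rests on one integral identity and never inverts the Hessian. The original statement needs two corrections: a bound on the second time derivative of the gradient, and a change of one constant. Two-node examples show that neither can be omitted. With the missing bound supplied, we also prove the original inequality for exactly those parameters for which it is true.**

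## I. Introduction

This note concerns a network of $n$ nodes that must follow the minimizer of a cost which drifts with time. Node $i$ controls a vector $\boldsymbol y^i\in\mathbb R^p$, and the stacked vector $\boldsymbol y=[\boldsymbol y^1;\ldots;\boldsymbol y^n]$ should stay close to

$$\boldsymbol y^*(t):=\underset{\boldsymbol y\in\mathbb R^{np}}{\operatorname{argmin}}\ F(\boldsymbol y;t),\qquad F:=\Phi+G, \tag{1}$$

where $\Phi$ collects strongly convex private costs and $G$ collects convex couplings between neighbors. The DePCoT method of Simonetto et al. [1] samples (1) with period $h$, predicts the motion of the minimizer, and corrects the prediction by a projected gradient step. The main theorem of [1] asserts linear convergence to an error that becomes $O(h^2)$ when enough communication is allowed.

The proof is deferred in [1] to a manuscript that we have not seen. The same authors published analyses for the centralized method [2] and for a networked method with a different matrix splitting [3]. Their route goes through the Hessian inverse. It bounds the Euler error of the differential equation satisfied by $\boldsymbol y^*(t)$, compares the exact prediction directions at the iterate and at the minimizer, and controls the tail of a matrix series, following Network Newton [4].

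Closest in technique to this note are the later analyses of related methods by Simonetto and Dall'Anese [5] and by Bastianello, Simonetto, and Carli [6]. From them we take the idea of measuring a prediction model by its residual at the true solution. They bound the error of the exactly solved model through solution mappings of generalized equations, and then add a separate error for stopping the solver early.

We compare the computed direction directly with the *chord* joining two consecutive minimizers. The gradient vanishes at both ends of the chord, so its derivative along the chord has mean zero. This one identity replaces the implicit function theorem, the Euler error estimate, and the comparison of Hessian inverses. The residual that it controls enters the recursion run by the nodes, so the exact prediction and the matrix series are not needed either. The tools are classical: integration along a segment, contraction of a splitting iteration, and contraction of a gradient step [7]. Our contribution is their arrangement.

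We recall the method (Section II) and prove the tracking bound under the smoothness and stepsize conditions of [1] and one further derivative bound (Section III). The statement in [1] cannot be proved literally. It omits that derivative bound, and its first-order constant is divided by the strong convexity constant once too often. We show that both corrections are needed and determine when the original constant is valid (Section IV).

## II. Problem formulation and algorithm definition

Let $\mathcal N^i$ be the set of neighbors of node $i$ in a connected undirected graph. The two parts of the cost are

$$\Phi(\boldsymbol y;t)=\sum_{i=1}^n\phi^i(\boldsymbol y^i;t),\qquad G(\boldsymbol y;t)=\sum_{i=1}^n\ \sum_{j\in\mathcal N^i\cup\{i\}}g^{i,j}(\boldsymbol y^i,\boldsymbol y^j;t). \tag{2}$$

The sampling times are $t_k=kh$, and $\boldsymbol e_k:=\boldsymbol y_k-\boldsymbol y^*(t_k)$ is the error of the $k$-th iterate. All norms are Euclidean or induced by the Euclidean norm.

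### A. Prediction step

A centralized method would obtain its prediction direction $\boldsymbol d$ by solving $\nabla_{\boldsymbol{yy}}F(\boldsymbol y_k;t_k)\,\boldsymbol d=\nabla_{t\boldsymbol y}F(\boldsymbol y_k;t_k)$. DePCoT splits this Hessian as $\mathbf D_k-\mathbf B_k$, where

$$\mathbf D_k:=\nabla_{\boldsymbol{yy}}\Phi(\boldsymbol y_k;t_k)+L\mathbf I,\qquad \mathbf B_k:=L\mathbf I-\nabla_{\boldsymbol{yy}}G(\boldsymbol y_k;t_k), \tag{3}$$

and $L$ is the curvature bound in Assumption 3. Given an integer $K\ge0$, it starts from $\boldsymbol d_{k,(-1)}:=\mathbf 0$ and solves

$$\mathbf D_k\boldsymbol d_{k,(\tau)}=\mathbf B_k\boldsymbol d_{k,(\tau-1)}+\nabla_{t\boldsymbol y}F(\boldsymbol y_k;t_k),\qquad \tau=0,\ldots,K. \tag{4}$$

This is the recursive form [1, (14)] of the truncated series [1, (11)]. Each pass with $\tau\ge1$ costs one exchange between neighbors, because $\mathbf D_k$ is block diagonal and $\mathbf B_k$ couples only adjacent nodes. The prediction is

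$$\boldsymbol y_{k+1|k}=\boldsymbol y_k-h\,\boldsymbol d_{k,(K)}. \tag{5}$$

### B. Correction step

Once the cost at time $t_{k+1}$ is known, the nodes set

$$\boldsymbol y_{k+1}=P_Y\big[\boldsymbol y_{k+1|k}-\gamma\nabla_{\boldsymbol y}F(\boldsymbol y_{k+1|k};t_{k+1})\big], \tag{6}$$

with stepsize $\gamma>0$. Here $P_Y$ projects onto the set $Y$ of Assumption 1.

## III. Convergence analysis

The first four assumptions are those of [1]. The derivatives that appear are understood to exist, with the order of differentiation immaterial.

*Assumption 1:* The trajectory $\boldsymbol y^*(t)$, $t\ge0$, stays in the interior of a closed convex set $Y=Y^1\times\cdots\times Y^n$.

*Assumption 2:* For some $0<m\le M$ and all $(\boldsymbol y;t)$,

$$m\mathbf I\preceq\nabla_{\boldsymbol{yy}}\Phi(\boldsymbol y;t)\preceq M\mathbf I. \tag{7}$$

*Assumption 3:* For some $L\ge0$ and all $(\boldsymbol y;t)$,

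$$\mathbf 0\preceq\nabla_{\boldsymbol{yy}}G(\boldsymbol y;t)\preceq L\mathbf I. \tag{8}$$

*Assumption 4:* On $Y\times\mathbb R_+$,

$$\|\nabla_{t\boldsymbol y}F\|\le C_0,\qquad\|\nabla_{\boldsymbol{yyy}}F\|\le C_1,\qquad\|\nabla_{\boldsymbol yt\boldsymbol y}F\|\le C_2. \tag{9}$$

*Assumption 5:* On $Y\times\mathbb R_+$,

$$\|\nabla_{tt\boldsymbol y}F\|\le C_3. \tag{10}$$

Assumption 5 appears to have been intended in [1]. Its numerical section reports a value for an otherwise undefined $C_3$, and (10) is part of [2, Assumption 2].

*Theorem 1:* Suppose Assumptions 1–5 hold, and run (3)–(6) from $\boldsymbol y_0\in Y$. Put $q:=1-\gamma m$ and

$$\rho:=\big(1+\gamma^2(L+M)^2-\gamma m\big)^{1/2},\qquad \sigma:=1+h\Big[\frac{C_0C_1}{m^2}+\frac{C_2}{m}\Big], \tag{11}$$

$$\varrho:=\frac{L}{m+L},\qquad \Gamma:=\frac{C_0\varrho^{K+1}}{m},\qquad \Delta:=\frac{C_0^2C_1}{2m^3}+\frac{C_0C_2}{m^2}+\frac{C_3}{2m}. \tag{12}$$

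If $\rho\sigma<1$, then for every $k\ge0$,

$$\|\boldsymbol e_{k+1}\|\le q\big(\sigma\|\boldsymbol e_k\|+h\Gamma+h^2\Delta\big), \tag{13}$$

and consequently

$$\|\boldsymbol e_k\|\le\rho^k\|\boldsymbol e_0\|+\rho^2\,\frac{h\Gamma+h^2\Delta}{1-\rho}. \tag{14}$$

The limiting error is therefore $O(h)$ for every $K$, and $O(h^2)$ once $\varrho^{K+1}\le h$. The constant $\Delta$ is the same as in [2, Proposition 1]. Starting points outside $Y$ are covered by Remark 1.

For comparison, since $(m+L)(1-\varrho)=m$, the inequality stated in [1, (26)–(27)] reads

$$\|\boldsymbol e_k\|\le(\rho\sigma)^k\|\boldsymbol e_0\|+\rho\,\frac{h\Gamma/m+O(h^2)}{1-\rho}. \tag{15}$$

Under the same condition on $\gamma$ and $h$, (14) has rate $\rho$ in place of $\rho\sigma$, prefactor $\rho^2$ in place of $\rho$, and an explicit remainder. It also has $\Gamma$ in place of $\Gamma/m$, a difference that Section IV settles.

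*Proof of Theorem 1:* Fix $k$, and note that $\boldsymbol y_k\in Y$. Define

$$\boldsymbol v:=\frac{\boldsymbol y^*(t_{k+1})-\boldsymbol y^*(t_k)}{h},\qquad \boldsymbol r(\boldsymbol y;t):=\nabla_{\boldsymbol{yy}}F(\boldsymbol y;t)\,\boldsymbol v+\nabla_{t\boldsymbol y}F(\boldsymbol y;t). \tag{16}$$

*The chord.* The segment $\boldsymbol z(s):=(\boldsymbol y^*(t_k)+s\boldsymbol v;\,t_k+s)$, $0\le s\le h$, lies in $Y\times\mathbb R_+$. The function $s\mapsto\nabla_{\boldsymbol y}F(\boldsymbol z(s))$ vanishes at both ends and has derivative $\boldsymbol r(\boldsymbol z(s))$. Hence

$$\int_0^h\boldsymbol r(\boldsymbol z(s))\,ds=\mathbf 0. \tag{17}$$

On the segment, $\boldsymbol v^{\mathsf T}\boldsymbol r\ge m\|\boldsymbol v\|^2-C_0\|\boldsymbol v\|$, so (17) forces $\|\boldsymbol v\|\le C_0/m$. By (9) and (10), $\boldsymbol r$ is then Lipschitz on $Y\times\mathbb R_+$, with constant $\alpha:=C_0C_1/m+C_2$ in $\boldsymbol y$ and constant $\beta:=C_0C_2/m+C_3$ in $t$. Writing $\boldsymbol r_k:=\boldsymbol r(\boldsymbol y_k;t_k)$ and using (17) again,

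$$\begin{aligned}h\|\boldsymbol r_k\|&=\Big\|\int_0^h\big[\boldsymbol r_k-\boldsymbol r(\boldsymbol z(s))\big]ds\Big\|\\&\le\int_0^h\Big[\alpha\Big(\|\boldsymbol e_k\|+\frac{sC_0}{m}\Big)+\beta s\Big]ds=m\big[(\sigma-1)\|\boldsymbol e_k\|+h^2\Delta\big].\end{aligned} \tag{18}$$

*The prediction.* Adding $\mathbf D_k\boldsymbol v=\mathbf B_k\boldsymbol v+\nabla_{\boldsymbol{yy}}F(\boldsymbol y_k;t_k)\boldsymbol v$ to (4) gives

$$\mathbf D_k(\boldsymbol d_{k,(\tau)}+\boldsymbol v)=\mathbf B_k(\boldsymbol d_{k,(\tau-1)}+\boldsymbol v)+\boldsymbol r_k. \tag{19}$$

Here $\mathbf D_k\succeq(m+L)\mathbf I$ and $\|\mathbf B_k\|\le L$. Applying (19) for $\tau=0,\ldots,K$, starting from $\boldsymbol d_{k,(-1)}=\mathbf 0$, we get

$$\|\boldsymbol d_{k,(K)}+\boldsymbol v\|\le\varrho^{K+1}\|\boldsymbol v\|+\frac{\|\boldsymbol r_k\|}{(m+L)(1-\varrho)}\le\Gamma+\frac{\|\boldsymbol r_k\|}{m}. \tag{20}$$

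By (5), (18), and (20),

$$\|\boldsymbol y_{k+1|k}-\boldsymbol y^*(t_{k+1})\|=\|\boldsymbol e_k-h(\boldsymbol d_{k,(K)}+\boldsymbol v)\|\le\sigma\|\boldsymbol e_k\|+h\Gamma+h^2\Delta. \tag{21}$$

*The correction.* Since $\sigma\ge1$, we have $\rho<1$, so $\gamma<m/(L+M)^2\le1/(L+M)$. The map $\boldsymbol y\mapsto\boldsymbol y-\gamma\nabla_{\boldsymbol y}F(\boldsymbol y;t_{k+1})$ thus has a symmetric Jacobian with eigenvalues in $[0,q]$, and is $q$-Lipschitz. Both this map and the nonexpansive map $P_Y$ fix $\boldsymbol y^*(t_{k+1})$, so (21) gives (13). Finally, $q\le\rho^2$ by (11), whence $q\sigma\le\rho$. Iterating (13) gives (14). ∎

*Remark 1 (starting outside $Y$):* Assumptions 4 and 5 say nothing about a point $\boldsymbol y_0\notin Y$, but only the first step is affected. Inequality (20) still holds, and $\|\boldsymbol r_0\|\le(L+M)C_0/m+\|\nabla_{t\boldsymbol y}F(\boldsymbol y_0;0)\|$. Hence $\|\boldsymbol d_{0,(K)}+\boldsymbol v\|\le c$, with $c$ independent of $h$ and $K$. As $\boldsymbol e_0\ne\mathbf 0$, the arithmetic-geometric mean inequality gives

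$$\|\boldsymbol e_1\|\le\rho^2\|\boldsymbol e_0\|+hc\le\rho\|\boldsymbol e_0\|+\frac{c^2h^2}{4\rho(1-\rho)\|\boldsymbol e_0\|}.$$

From $k=1$ onward (13) applies. Thus (14), and Proposition 1 below, extend to every starting point, with an additional $O(h^2)$ term whose constant depends on $\boldsymbol y_0$.

## IV. Evaluation on a two-node network

This section is not needed for Theorem 1. It shows that our two departures from [1] are forced. We read $O(h^2)$ in (15) as a term bounded by $ch^2$, where $c$ may depend on anything except $h$ and $k$.

Take two adjacent nodes with scalar variables, $Y=\mathbb R^2$, and $\boldsymbol u:=[1;1]/\sqrt2$. For a smooth function $a$, let

$$\Phi(\boldsymbol y;t)=\frac m2\|\boldsymbol y-a(t)\boldsymbol u\|^2,\qquad G(\boldsymbol y;t)=\frac L4(y^1-y^2)^2. \tag{22}$$

Assumptions 1–3 hold, $\boldsymbol y^*(t)=a(t)\boldsymbol u$, the Hessian is constant, and $\nabla_{t\boldsymbol y}F=-m\dot a(t)\boldsymbol u$. Since $\mathbf D_k=(m+L)\mathbf I$ and $\mathbf B_k\boldsymbol u=L\boldsymbol u$, recursion (4) returns $\boldsymbol d_{k,(K)}=-(1-\varrho^{K+1})\dot a(t_k)\boldsymbol u$. Starting from $\boldsymbol y_0=\boldsymbol y^*(0)$, we therefore have $\boldsymbol e_k=\epsilon_k\boldsymbol u$, with $\epsilon_0=0$ and

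$$\epsilon_{k+1}=q\big[\epsilon_k+h(1-\varrho^{K+1})\dot a(t_k)-a(t_{k+1})+a(t_k)\big]. \tag{23}$$

*Proposition 1:* Fix $K$, the constants in Assumptions 2–5, and a stepsize with $\rho<1$. The original inequality (15) holds for all problems satisfying Assumptions 1–5, all $\boldsymbol y_0\in Y$, and all $h$ with $\rho\sigma<1$ if and only if

$$\frac{q}{1-q}\,\Gamma\le\frac{\rho}{1-\rho}\,\frac{\Gamma}{m}. \tag{24}$$

In particular, it holds whenever $m\le2$.

*Proof:* Iterating (13) gives

$$\|\boldsymbol e_k\|\le(q\sigma)^k\|\boldsymbol e_0\|+\frac{q\,(h\Gamma+h^2\Delta)}{1-q\sigma}. \tag{25}$$

Because $q\le q\sigma\le\rho$,

$$0\le\frac1{1-q\sigma}-\frac1{1-q}\le\frac{\sigma-1}{(1-\rho)^2},$$

and $\sigma-1$ is proportional to $h$. The last term of (25) is thus $qh\Gamma/(1-q)+O(h^2)$, so (24) implies (15).

Conversely, take $a(t)=C_0t/m$ in (22), which satisfies all five assumptions. Then (23) becomes $\epsilon_{k+1}=q(\epsilon_k-h\Gamma)$, so $\|\boldsymbol e_k\|\to qh\Gamma/(1-q)$. Substituting this limit in (15), dividing by $h$, and letting $h\to0$ yields (24).

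For the last assertion, $q\le\rho^2$ gives $q/(1-q)\le\rho^2/(1-\rho^2)\le\frac12\,\rho/(1-\rho)$. ∎

Condition (24) can fail. Replacing $F$ by $\lambda F$ and $\gamma$ by $\gamma/\lambda$ leaves $q>0$, $\rho$, and $\Gamma$ unchanged and multiplies $m$ by $\lambda$. If $\Gamma>0$, then (24) is violated for large $\lambda$.

*Proposition 2:* There is a problem satisfying Assumptions 1–4 such that, for every stepsize with $\rho<1$, every $K$, and every $h=1/N$ with $N$ a positive integer, we have $\rho\sigma<1$ and the iterates started at $\boldsymbol y^*(0)$ satisfy

$$\limsup_{k\to\infty}\|\boldsymbol e_k\|\ge\frac{q\,(1-\varrho^{K+1})}{1+q}\,h. \tag{26}$$

*Proof:* Take $a(t)=\int_0^t\cos(2\pi s^2)\,ds$ in (22). Assumption 4 holds with $C_0=m$ and $C_1=C_2=0$, so $\sigma=1$. The Fresnel integral $a(t)$ converges as $t\to\infty$, so $a(t_{k+1})-a(t_k)\to0$. When $N$ divides $k$, the time $t_k$ is an integer and $\dot a(t_k)=1$. Along these indices, (23) gives $\epsilon_{k+1}-q\epsilon_k\to qh(1-\varrho^{K+1})$, which implies (26). ∎

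Without Assumption 5, then, no choice of $K$ guarantees an $O(h^2)$ error. Since $\Gamma\to0$ as $K\to\infty$, (26) contradicts (15) for a large fixed $K$ and small $h$, whether the constant used is $\Gamma/m$ or $\Gamma$.
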